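# A HAZARD RATE RECURSION FOR EXACT RARE-EVENT ASYMPTOTICS IN FINITE-DIMENSIONAL EXP-LOG MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a random vector of fixed dimension. Suppose that its density and a function $h$ can be defined using arithmetic, exponentials and logarithms, with maxima and implicit definitions allowed. We show that $P(h(X)>y)$, if positive for all $y$, is asymptotically equivalent to a function of the same kind. No smoothness, independence, tail or non-degeneracy condition is needed. From the formulas of the model we also construct importance samplers whose relative variance is as small as desired, uniformly in the threshold. The main tool is a recursion for hazard rates that terminates after a bounded number of steps. Finally, for two or more independent, non-negative inputs in this class that satisfy a mild positivity condition, we show that ordinary hazard rate twisting is logarithmically efficient for all continuous semialgebraic $h$ exactly when all input moments are finite.

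## 1 INTRODUCTION

Huang and Shahabuddin (2004) treat $\alpha(y)=P(h(X)>y)$ by one method for both light-tailed and heavy-tailed inputs. They replace the hazard functions of the inputs by convenient formulas. From these they seek a formula $q(y)$ with $\ln\alpha(y)\sim-I_{opt}\,q(y)$, which then sets the amount of hazard rate twisting (Juneja and Shahabuddin 2002). They single out the search for $q$ as the crucial step, and carry it out case by case.

This raises a closure question. If the inputs and $h$ are given by formulas, must the hazard function $-\ln\alpha(y)$ of the output have an approximating formula as well, and how accurate can it be? We show that for exp-log models such a formula always exists, with *additive* error $o(1)$. It thus gives the exact asymptotics of $\alpha(y)$. Any fixed additive error can also be achieved uniformly over all thresholds and model parameters. This uniformity is what allows an induction on the dimension, and it leads to samplers of nearly zero variance.

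Earlier general results restrict the geometry of the event. Deo and Murthy (2021) obtain log-asymptotics and logarithmic efficiency for asymptotically homogeneous $h$, with the advantage that $h$ may be a black box. Exact asymptotics by the Laplace method require regularity at the most likely points (see, e.g., Breitung 1994; Hashorva, Korshunov and Piterbarg 2015). The recent samplers of Li et al. (2026) and Wang, Katsevich and Tong (2026) rest on a quadratic approximation at such a point.

In real geometry, Comte, Lion and Rolin (2000) and Cluckers and Miller (2011) describe parametric integrals of subanalytic functions exactly. Their classes exclude the exponential function, and hence the normal density. With exponentials, volumes have definable approximations of small *absolute* error (Karpinski and Macintyre 1997), but these say nothing about rare events. Closest to our method is the asymptotic integration of Rosenlicht (1983), from which we take the idea that finite rank forces termination. That work, and the results of Miller and Speissegger (2002) and Kaiser (2005) for families, concern one variable near an endpoint. Our step is to obtain small *relative* error on the whole line, uniformly in the parameters. To our knowledge the resulting Theorem 4.4 is new.

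Section 2 defines the models and Section 3 gives examples. Section 4 derives the asymptotics and Section 5 the sampler. Section 6 determines when ordinary twisting is enough. Section 7 shows, among other things, that every heavy-tailed output in our class is subexponential. Section 8 treats a portfolio for which twisting fails. Throughout, the dimension is fixed and the formulas of the model are assumed known. We do not bound the effort needed to construct the approximations, which may grow very quickly with the dimension.

## 2 THE PROBLEM

Let $X=(X_1,\ldots,X_m)$ have density $f$, and put $Y=h(X)$ and $\alpha(y)=P(Y>y)$. The components of $X$ may be dependent. We assume that $\alpha(y)>0$ for all $y$.

We first make the word "formula" precise. A *structure* is the ordered field of real numbers together with some basic functions. A set or function is *definable* in it if it has a finite description using real constants, arithmetic, inequalities, the basic functions, logical connectives and quantifiers over real variables. Derivatives, limits, suprema and inverses of definable functions are therefore definable. Integration is not an allowed operation.

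A structure is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each definable function of one variable is $O(t^N)$ at infinity for some $N$.

Fix an o-minimal, polynomially bounded structure $\mathcal R$ that defines the restriction of $\exp$ to $[0,1]$. From now on, "definable" means definable in $(\mathcal R,\exp)$. We write "$\mathcal R$-definable" when the unrestricted exponential is not used. There are three standard choices of $(\mathcal R,\exp)$:

- $\mathbb R_{\exp}$, whose only basic function is $\exp$ (Wilkie 1996);
- $\mathbb R_{\rm an,exp}$, which adds analytic functions on compact boxes (van den Dries, Macintyre and Marker 1994);
- $\mathbb R_{\mathcal G,\exp}$, which also adds sums of series that are multisummable in the positive direction (van den Dries and Speissegger 2000).

**Assumption 2.1** *The functions $f$ and $h$ are definable. If they depend on model parameters, they are definable jointly in those parameters and $x$.*

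We use three known facts.

**(F1)** (van den Dries and Speissegger 2000, Theorem B.) The structure $(\mathcal R,\exp)$ is o-minimal. Every definable function is a finite composition of $\mathcal R$-definable functions, $\exp$ and $\ln$. Here $\ln t=0$ for $t\le0$, and case distinctions are absorbed into the $\mathcal R$-definable functions.

**(F2)** (van den Dries 1998.) In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. Points can be chosen definably from non-empty members of a definable family. The domain of a definable function splits into finitely many definable cells, on each of which the function is the restriction of a definable $C^1$ function. A definable function of one variable is eventually $C^2$ and monotone, so it has a limit in $[-\infty,\infty]$.

**(F3)** (The valuation inequality; van den Dries 1997, Section 5.) Let $K$ be the field of exponents $b$ for which $t^b$ is $\mathcal R$-definable. Let $R_0\preceq R_1$ be elementary extensions of $\mathcal R$, with $R_1$ generated over $R_0$ by $n$ elements. Let $v$ be the valuation whose ring consists of the elements bounded by real numbers. Then $v(R_1^\times)/v(R_0^\times)$ has dimension at most $n$ over $K$.

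Fact (F3) is used only in Lemma 4.1.

## 3 EXAMPLES

**Example 1** (*Sums, Products and Networks*): The normal, lognormal, gamma, Weibull, Pareto and multivariate $t$ densities are definable in $\mathbb R_{\exp}$, as are their finite mixtures and products. The function $h$ may be a polynomial, the completion time of a PERT network, the value of a linear program, or the output of a ReLU or sigmoid neural network.

**Example 2** (*Portfolio Loss*): Black-Scholes prices and Gaussian copulas involve the normal distribution function. This is definable in $\mathbb R_{\mathcal G,\exp}$, because
$$\int_x^\infty t^{b-1}e^{-t}dt=x^{b-1}e^{-x}\int_0^\infty e^{-s}(1+s/x)^{b-1}ds,$$
and the last integral is a Borel sum in $1/x$. Hence Assumption 2.1 covers both the actual loss of a portfolio of stocks and European options and its quadratic approximation, under normal, lognormal or $t$ risk factors.

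## 4 EXACT ASYMPTOTICS OF THE PROBABILITY

### 4.1 A Recursion for Hazard Rates

Let $w(a,t)\ge0$ be definable, where $t$ is real and $a$ is a vector of parameters. Primes denote derivatives in $t$. If $w$ is a smooth density in $t$, its hazard rate $\lambda=w/\int_t^\infty w$ satisfies $\lambda=\lambda'/\lambda-w'/w$. This equation contains no integral, and we iterate it:
$$\lambda_0=1,\qquad \lambda_{k+1}=\frac{\lambda_k'}{\lambda_k}-\frac{w'}{w},\qquad p_k=\frac{\lambda_k}{w}.\tag{1}$$
We use (1) whether or not $w$ is integrable. Undefined derivatives and quotients are set to zero, so that all these functions are definable.

On an interval where the functions involved are differentiable and non-zero, direct calculation gives
$$(\ln|p_k|)'=\lambda_{k+1},\tag{2}$$
$$(-1/p_k)'=w\,\lambda_{k+1}/\lambda_k,\tag{3}$$
$$(\lambda_k/\lambda_{k+1})'=\lambda_k\,(1-\lambda_{k+2}/\lambda_{k+1}).\tag{4}$$

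We can integrate $w$ approximately in two situations. If $\lambda_{k+1}/\lambda_k$ is close to 1, we use (3). If $p_k$ is nearly constant, then $w$ is nearly a multiple of $\lambda_k$, and we use (2).

For example, $w=e^{-t^2/2}$ has $\lambda_1=t$ and $\lambda_2=t+1/t$, and (3) gives Mills' approximation. For $w=1/(t\ln t)$ we get $p_1=1+\ln t$ and $p_2\to1$, and (2) gives the approximate primitive $\ln(1+\ln t)$. We now show that these two situations always suffice.

### 4.2 Termination of the Recursion

The first step is that the orders of magnitude of the $p_k$ cannot all vary independently.

**Lemma 4.1** *There are an integer $n\ge1$ and finitely many pairs $(\beta,c)$, with $\beta\in\mathbb R^{n+1}\setminus\{0\}$ and $c$ a positive definable function of $a$, that have the following property. For each $a$, and all but finitely many $t$ at which $p_0,\ldots,p_n$ are non-zero, one of the pairs satisfies*
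$$\frac12\le c(a)\prod_{k=0}^n|p_k(a,t)|^{\beta_k}\le2.\tag{5}$$

*Proof.* By (F1), we can write $w=F(a,z_1,\ldots,z_n)$, where $z_1=t$ and each $z_{i+1}$ is the exponential or the logarithm of $F_i(a,z_1,\ldots,z_i)$. The functions $F$ and $F_i$ are $\mathcal R$-definable. Let $\mathcal A$ be the class of functions that, for some $\mathcal R$-definable $G$, agree with $G(a,z(a,t))$ at all but finitely many $t$ for each $a$. This class is closed under arithmetic operations.

It is also closed under differentiation. Take an $\mathcal R$-definable $G(a,z_1,\ldots,z_i)$ and split its domain into cells as in (F2). For fixed $a$, and away from finitely many $t$, the curve $t\mapsto(a,z_1,\ldots,z_i)$ is $C^1$ and stays locally in one cell. By the chain rule, the derivative of $G$ along this curve lies in $\mathcal A$ provided that $z_1',\ldots,z_i'$ do. Taking $G=F_i$ shows that $z_{i+1}'$ then lies in $\mathcal A$ too. Induction from $z_1'=1$ proves closure. Thus $p_k=P_k(a,z)$ away from finitely many $t$, with $P_k$ an $\mathcal R$-definable function.

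It now suffices to find finitely many pairs such that (5), with $P_k$ in place of $p_k$, holds for one of them at every $(a,z)$ where $P_0,\ldots,P_n$ are non-zero. Suppose that this is impossible with $\beta\in K^{n+1}\setminus\{0\}$ and $c$ positive and $\mathcal R$-definable. By the compactness theorem, some elementary extension of $\mathcal R$ contains a point $(a,z)$ at which the $P_k$ are non-zero and every such pair fails.

Let $R_0$ and $R_1$ be the definable closures of $a$ and of $(a,z)$ over $\mathbb R$. By (F3), the $n+1$ values $v(P_k(a,z))$ are linearly dependent modulo $v(R_0^\times)$. Hence, for some $\beta\ne0$ and some positive $c_0\in R_0$, the element $c_0\prod_k|P_k|^{\beta_k}$ is neither infinite nor infinitesimal. After multiplying $c_0$ by a real number, this element lies in $[1/2,2]$. But $c_0=c(a)$ for a positive $\mathcal R$-definable function $c$, a contradiction. ∎

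**Lemma 4.2** *There is a constant $C$, depending only on $w$, such that for every $a$ and every $\epsilon\in(0,1]$ the set $\{t:w(a,t)>0\}$ splits into at most $C\epsilon^{-2}$ points and open intervals with the following property. On each interval there is a $k\le n+1$ such that $w,\lambda_0,\ldots,\lambda_k$ are $C^1$ and non-zero, and either*

(A) *$e^{-\epsilon}\le\lambda_{k+1}/\lambda_k\le e^{\epsilon}$ throughout the interval, or*

(B) *the oscillation of $\ln|p_k|$ on the interval is at most $\epsilon$.*

*Proof.* Choose $\eta\in(0,1)$ so that every $\beta$ in Lemma 4.1 satisfies
$$\eta\sum_{k>i}|\beta_k|\le|\beta_i|/2,$$
where $\beta_i$ is its first non-zero coordinate. Split $\{w>0\}$ into points and intervals so that, on each interval:

- $w,\lambda_0,\ldots,\lambda_{n+2}$ are $C^1$ and have constant sign, possibly zero;
- each inequality $|\lambda_{k+1}|\le\eta|\lambda_k|$ and each inequality $|1-\lambda_{k+2}/\lambda_{k+1}|\le\epsilon/2$, for $1\le k\le n$, holds everywhere or nowhere;
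- each instance of (5) holds everywhere or nowhere.

These conditions are definable in $(a,\epsilon,t)$. By (F2), the number of parts is bounded independently of $a$ and $\epsilon$.

Fix one of the intervals. If some $\lambda_{k+1}$ with $k\le n+1$ vanishes there, take the first such $k$. Then $p_k$ is constant by (2), and (B) holds. Otherwise $\lambda_0,\ldots,\lambda_{n+2}$ are non-zero, and there are two cases.

*Case 1: $|\lambda_{k+1}|\le\eta|\lambda_k|$ for all $1\le k\le n$.* By Lemma 4.1, some pair satisfies (5) on the whole interval. Put $u=\ln c(a)+\sum_k\beta_k\ln|p_k|$, so that $|u|\le1$. By (2) and the choice of $\eta$,
$$|u'|=\Big|\sum_{k=i}^n\beta_k\lambda_{k+1}\Big|\ge\frac{|\beta_i|}{2}\,|\lambda_{i+1}|>0.$$
Thus $u$ is monotone, and $\int|\lambda_{i+1}|\le4/|\beta_i|$ over the interval. By (2), this bounds the oscillation of $\ln|p_i|$.

*Case 2: $|\lambda_{k+1}|>\eta|\lambda_k|$ for some $1\le k\le n$.* If $|1-\lambda_{k+2}/\lambda_{k+1}|\le\epsilon/2$, then (A) holds with index $k+1$. Otherwise put $u=\lambda_k/\lambda_{k+1}$. We have $|u|<1/\eta$, and (4) gives
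$$|u'|\ge\frac{\epsilon}{2}\,|\lambda_k|>0.$$
Again $u$ is monotone, so $\int|\lambda_k|\le4/(\eta\epsilon)$. By (2), this bounds the oscillation of $\ln|p_{k-1}|$.

On every interval not yet settled, some $\ln|p_j|$ with $j\le n$ is therefore monotone, with oscillation $O(1/\epsilon)$. Cutting its range into steps of length $\epsilon$ gives $O(\epsilon^{-2})$ intervals of type (B). ∎

**Lemma 4.3** *Let $w(a,t)$ be definable with values in $[0,\infty]$, and let $\epsilon\in(0,1]$. There is a definable $\tilde w$ with $e^{-\epsilon}w\le\tilde w\le e^{\epsilon}w$ such that $\int_{-\infty}^t\tilde w(a,s)\,ds$ is a definable function of $a$ and $t\in(-\infty,\infty]$.*

*Proof.* Suppose first that $w$ is finite, and apply Lemma 4.2. The number of intervals is bounded, so by (F2) their endpoints, their types, their indices $k$ and an interior point $t_0$ of each can be chosen definably in $a$.

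On an interval of type (A), put $\tilde w=w\lambda_{k+1}/\lambda_k$. By (3), it has the primitive $-1/p_k$.

On an interval of type (B), put
$$\tilde w=w\,\frac{p_k}{p_k(t_0)}=\frac{\lambda_k}{p_k(t_0)}.$$
It has the primitive $\ln|p_{k-1}|/p_k(t_0)$ if $k\ge1$, and $t/p_0(t_0)$ if $k=0$.

Put $\tilde w=w$ elsewhere. The required inequalities hold. The integral is a sum of boundedly many non-negative increments of these primitives, with limits taken at the endpoints. It is therefore definable.

For general $w$, apply this construction to $w\,1\{w<\infty\}$, and set $\tilde w=\infty$ where $w=\infty$. If the latter set contains an interval to the left of $t$, which is a definable condition, the integral is infinite. Otherwise that set contributes nothing. ∎

### 4.3 Asymptotics of the Tail Probability

Since Lemma 4.3 is uniform in $a$, the remaining variables of integration can be treated as parameters.

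**Theorem 4.4** *Let $w(a,x)\ge0$ be definable, with $x\in\mathbb R^m$. For every $\epsilon\in(0,1]$ there is a definable function $\psi_\epsilon$, with values in $[0,\infty]$, such that*
$$e^{-\epsilon}\psi_\epsilon(a)\le\int_{\mathbb R^m}w(a,x)\,dx\le e^{\epsilon}\psi_\epsilon(a)\qquad\text{for all }a.$$
*In particular, the set of $a$ for which the integral is finite is definable.*

*Proof.* Put $w_m=w$. For $i=m,\ldots,1$, apply Lemma 4.3 to $w_i$ in the variable $x_i$, with tolerance $\epsilon/m$, and set
$$w_{i-1}(a,x_1,\ldots,x_{i-1})=\int\tilde w_i(a,x_1,\ldots,x_i)\,dx_i.\tag{6}$$
Each $w_i$ is definable. By Tonelli's theorem and induction, it is within a factor $e^{(m-i)\epsilon/m}$ of $\int w\,dx_{i+1}\cdots dx_m$. Take $\psi_\epsilon=w_0$. ∎

**Theorem 4.5** *Let $w(y,x)\ge0$ be definable, with $y$ real, and put $J(y)=\int w(y,x)\,dx$. As $y\to\infty$, the function $J$ is eventually zero, eventually infinite, or asymptotically equivalent to a positive definable function. In particular, for each fixed model satisfying Assumption 2.1, there is a definable $q$ with*
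$$P(h(X)>y)=e^{-q(y)}\,(1+o(1)).\tag{7}$$

*Proof.* By o-minimality, $\psi_1$ is eventually zero, eventually infinite, or eventually positive and finite. Only the last case needs an argument. For each $\epsilon$, the function $\ln(\psi_\epsilon/\psi_1)$ is definable and bounded, so it converges. It differs from $\ln(J/\psi_1)$ by at most $\epsilon$. Hence the upper and lower limits of $\ln(J/\psi_1)$ differ by at most $2\epsilon$. Since $\epsilon$ is arbitrary, $J\sim c\,\psi_1$ for a constant $c>0$. For (7), take $w=f(x)1\{h(x)>y\}$ and $q=-\ln(c\,\psi_1)$. ∎

Two natural strengthenings are false, by results of van den Dries, Macintyre and Marker (1997). First, one cannot take $\epsilon=0$, because the normal distribution function is not definable in $\mathbb R_{\rm an,exp}$. Second, implicit definitions cannot be avoided. For a Pareto input of index 1 and $h(x)=\ln x\,\ln\ln x$, the tail is a multiple of $1/h^{-1}(y)$. They prove that this inverse is not asymptotic to any explicit composition of algebraic functions, exponentials and logarithms.

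## 5 FAST SIMULATION

### 5.1 Preliminaries

Suppose that $X$ is drawn from a density $g$ that is positive almost everywhere on $\{f>0,\ h>y\}$. Then $L=1\{h(X)>y\}f(X)/g(X)$ is an unbiased estimator of $\alpha(y)$. It is *asymptotically logarithmically efficient* (ALE) if $E_gL^2=\alpha(y)^{2-o(1)}$. Bounded relative error is the stronger property $E_gL^2=O(\alpha(y)^2)$.

The zero-variance density can be sampled one coordinate at a time if its marginals are known. We follow this standard idea, with the functions in (6) standing in for the marginals.

### 5.2 Bounds on the Estimator

**Theorem 5.1** *Let Assumption 2.1 hold, let $a$ consist of $y$ and the model parameters, and fix $\epsilon\in(0,1]$. There is a definable importance sampling density $g(a,\cdot)$, generated by a definable function of $a$ and $m$ independent uniforms, whose estimator is unbiased and satisfies*
$$e^{-2\epsilon}\le\frac{L}{\alpha}\le e^{2\epsilon}\quad\text{almost surely},\qquad \frac{\operatorname{Var}L}{\alpha^2}\le\sinh^2\epsilon,$$
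*for every $a$ with $\alpha>0$.*

*Proof.* Apply (6) to $w_m=f\,1\{h>y\}$. Then $0<w_0<\infty$. Draw $X_1,\ldots,X_m$ in turn, giving $X_i$ the conditional density $\tilde w_i/w_{i-1}$. Almost surely $0<w_i<\infty$ at the point drawn, so the next step is well defined. By Lemma 4.3, the conditional distribution functions are definable, and hence so are their inverses.

The joint density is $g=\prod_i\tilde w_i/w_{i-1}$. Each $w_i$ is within a constant factor of a marginal of $w_m$, and these marginals are positive and finite almost everywhere on $\{w_m>0\}$. Thus $g$ is positive almost everywhere on that set, and $L$ is unbiased.

The likelihood ratio telescopes:
$$L=w_0\prod_{i=1}^m\frac{w_i}{\tilde w_i}.\tag{8}$$
So $L$ and its mean $\alpha$ both lie between $A=e^{-\epsilon}w_0$ and $B=e^{\epsilon}w_0$. This gives the first bound. Taking expectations in $(B-L)(L-A)\ge0$ gives
$$\operatorname{Var}L\le(B-\alpha)(\alpha-A)\le\alpha^2\frac{(B-A)^2}{4AB}=\alpha^2\sinh^2\epsilon.\qquad∎$$

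### 5.3 Importance Sampling Algorithm

*Preprocessing:* For $i=m,\ldots,1$, run the recursion (1) on $w_i$. Form the intervals of Lemma 4.2, and add the increments of the primitives in Lemma 4.3 to obtain $w_{i-1}$.

*Sampling:*

- For $i=1,\ldots,m$, select an interval with probability proportional to its increment, and generate $X_i$ by inverting the primitive on it.
- Return the value (8).

One replication uses a number of evaluations of fixed definable functions that is bounded independently of $a$. Accepting the generated point with probability $L/(e^\epsilon w_0)$ gives an exact sample from the law of $X$ given $Y>y$. The acceptance probability is at least $e^{-2\epsilon}$.

## 6 WHEN HAZARD RATE TWISTING SUFFICES

Hazard rate twisting is much simpler than the sampler above, so it is useful to know when it works. Let the $X_i$ be independent and non-negative, with hazard functions $\Lambda_i(t)=-\ln P(X_i>t)$. Put
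$$S(x)=\sum_i\Lambda_i(x_i),\qquad I(y)=\inf\{S(x):h(x)>y\}.$$
Twisting by $\theta\in[0,1)$ uses the density $(1-\theta)^me^{\theta S}f$. A function is *semialgebraic* if it is definable using arithmetic alone. Let $\mathcal H$ be the class of continuous semialgebraic functions on $[0,\infty)^m$ that are unbounded above.

**Theorem 6.1** *Let $m\ge2$. Suppose that each $X_i$ has a definable density $f_i$ that is continuous and positive on $(0,\infty)$, and bounded below by a power of $t$ near zero. The following are equivalent.*

1. *All moments of all the $X_i$ are finite.*
2. *For every $h\in\mathcal H$, $\ln\alpha(y)\sim-I(y)$.*
3. *For every $h\in\mathcal H$, twisting by some amount $\theta(y)$ is ALE.*

*Proof.* (1 ⇒ 2) Write $I=I(y)$, which tends to infinity. Since $S(X)$ is a sum of $m$ independent standard exponentials, $\alpha(y)\le P(S(X)\ge I)=e^{-I+o(I)}$.

For the lower bound, note that a definable function tending to zero is eventually 1-Lipschitz, since its derivative has a limit and that limit must be zero. By Theorem 4.4, each $\Lambda_i$ is within 1 of a definable function. Hence $I$ is within $m$ of a definable $\tilde I$. Applying the Lipschitz property to $1/\tilde I$ shows that $I(y+\delta)\sim I$ for $\delta=I^{-2}$.

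Choose $x$ with $h(x)>y+\delta$ and $S(x)\le I+o(I)$. Finite moments give $\Lambda_i(t)/\ln t\to\infty$, and so $\ln(2+\|x\|)=o(I)$. By the Łojasiewicz inequality, there is a constant $C\ge1$ such that $h>y$ on the box
$$x+[r,2r]^m,\qquad r=\big(\delta/(2+\|x\|)\big)^C.$$
We have $r\le I^{-2}$ and $\ln(1/r)=o(I)$.

Put $\varphi_i=-\ln f_i$. The limit of $t\varphi_i'(t)$ must be $+\infty$, since otherwise some moment would be infinite. Choose $t_1$ beyond which $t^2f_i(t)$ decreases and $1/\varphi_i$ is positive and 1-Lipschitz.

If $x_i\ge t_1$, then $P(X_i>x_i)\le x_if_i(x_i)$. Thus $\varphi_i(x_i)\le\Lambda_i(x_i)+o(I)\le2I$. On $[x_i+r,x_i+2r]$ the Lipschitz property gives
$$\varphi_i\le\frac{\varphi_i(x_i)}{1-4/I}\le\Lambda_i(x_i)+o(I).$$
If $x_i<t_1$, the assumptions on $f_i$ give $\varphi_i\le O(\ln(1/r))=o(I)$ on that interval. The box therefore has probability at least $r^me^{-S(x)-o(I)}\ge e^{-I-o(I)}$.

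(2 ⇒ 3) Take $\theta=1-1/I$. On the rare event the likelihood ratio is at most $eI^me^{-I}$. Hence $E_gL^2\le eI^me^{-I}\alpha=\alpha^{2-o(1)}$.

(3 ⇒ 1) Suppose that $X_1$ has an infinite moment. By o-minimality, $f_1(t)\ge t^{-C}$ for some $C$ and all large $t$. Take $h(x)=x_1-x_1^3(x_2-1)^2$. For large $y$,
$$\{2y<x_1<3y,\ |x_2-1|<1/(6y)\}\subset\{h>y\}\subset\{|x_2-1|<1/y\}.$$
The first inclusion gives $\alpha(y)\ge y^{-C'}$ for some $C'$. The twisted density of $X_2$ is bounded near 1, uniformly in $\theta$, so the second gives $P_g(Y>y)=O(1/y)$. By the Cauchy-Schwarz inequality,
$$E_gL^2\ge\frac{\alpha^2}{P_g(Y>y)}\ge c\,y\,\alpha^2\ge c\,\alpha^{2-1/C'}.$$
Thus no choice of $\theta(y)$ is ALE. ∎

Heavy-tailed Weibull inputs therefore behave like light-tailed ones in this respect, whereas a single Pareto input destroys the general guarantee.

## 7 LIGHT TAILS, HEAVY TAILS AND JOINT EXTREMES

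Several regularity properties that are usually assumed in tail analysis hold automatically in our class. See Embrechts, Klüppelberg and Mikosch (1997) and de Haan and Ferreira (2006) for the definitions.

**Theorem 7.1** *For each fixed model satisfying Assumption 2.1, the following hold.*

1. *Either $\alpha$ is regularly varying with some index $-\kappa\le0$, or $Y$ is in the Gumbel domain of attraction.*
2. *If $Ee^{\theta Y}=\infty$ for all $\theta>0$, then $\max(Y,0)$ is subexponential.*
3. *For every definable $T(y,x)\in\mathbb R^d$, the law of $T(y,X)$ given $Y>y$ converges weakly on $[-\infty,\infty]^d$ as $y\to\infty$.*
4. *If $Y_1,\ldots,Y_d$ are definable functions of $X$ with continuous distributions, their copula is in the domain of attraction of an extreme-value copula.*

*Proof.* (1) Take $q$ from (7). It is eventually $C^2$ with $q'>0$, and $yq'(y)$ has a limit $\kappa\in[0,\infty]$. If $\kappa$ is finite, then $q(ty)-q(y)\to\kappa\ln t$. Otherwise $b=1/q'$ is $o(y)$, so the limit of $b'$ is zero. It follows that $b(y+tb(y))\sim b(y)$ locally uniformly in $t$. Hence $\alpha(y+tb(y))/\alpha(y)\to e^{-t}$.

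(2) Here $q'$ eventually decreases to zero. Pitman (1980) shows that the tail $e^{-q}$ is then subexponential if $q'e^{yq'-q}$ is integrable at infinity. Subexponentiality is preserved under tail equivalence, so it suffices to check this condition.

Since $q=o(y)$, the limit $\rho$ of $yq'/q$ is at most 1. If $\rho<1$, the integrand is eventually at most $q'e^{-cq}$ for some $c>0$, which is integrable. If $\rho=1$, then $u=q/y$ tends to zero and is slowly varying. The inequality $-u'\le y^{-3/2}$ cannot hold eventually, since it would give $u\le2y^{-1/2}$. By o-minimality the reverse inequality holds eventually. Then $q-yq'=-y^2u'\ge\sqrt y$, and the integrand is again integrable.

(3) Let $B$ be a rectangle. By Theorem 4.5, $P(T(y,X)\in B\mid Y>y)$ is eventually zero or asymptotically equivalent to a definable function. It therefore converges. On the compact space $[-\infty,\infty]^d$, all subsequential weak limits consequently agree.

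(4) Let $\bar F_j$ be the tail of $Y_j$. We must show that, for all $u_1,\ldots,u_d>0$,
$$t\,P\big(\bar F_j(Y_j)<u_j/t\text{ for some }j\big)\tag{9}$$
converges as $t\to\infty$. Use Theorem 4.4 to replace each $\bar F_j$ by a definable function within a factor $e^\epsilon$ of it. Since $\bar F_j(Y_j)$ is uniform, this changes (9) by at most $2\sinh(\epsilon)\sum_ju_j$. The modified expression is bounded and is the integral of a non-negative definable function, so it converges by Theorem 4.5. Now let $\epsilon\to0$. ∎

## 8 ILLUSTRATION OF THE METHOD

**Example 2 (Contd.):** Let the changes in two risk factors be $X=\sqrt V(Z_1,Z_2)$, where $V=\nu/\chi^2_\nu$ and the standard normals $Z_1,Z_2$ are independent. This is the $t$ model of Glasserman, Heidelberger and Shahabuddin (2002), with density
$$f(x)=(2\pi)^{-1}(1+\|x\|^2/\nu)^{-\nu/2-1}.$$
Take the quadratic loss $Y=X_1-X_2^2$, which has linear exposure to one factor and is long gamma in the other.

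*(a) Hazard Rate Twisting.* Condition 4.4 of Huang and Shahabuddin (2004) holds with $q(y)=\ln y$. Its limiting set is $\{z_1>0,\ z_2=0,\ v\ge e^2-1\}$, which gives $I_{opt}=\nu$. This set has empty interior, and part (b) shows that the predicted exponent $\nu$ is incorrect. So that condition alone does not suffice.

Moreover, $Y\le Z_1^2/(4Z_2^2)$. Twisting both normals by the same amount with the function $z^2/2$ leaves the law of $Z_2/Z_1$ unchanged. The rare event is then hit with probability $O(y^{-1/2})$, and the relative second moment is at least of order $\sqrt y$.

*(b) The Recursion.* For fixed $x_1>y$, the event is the interval $|x_2|<\sqrt{x_1-y}$. The oscillation of $\ln f$ on it is at most $(\nu+2)/(8y)$. For large $y$ it is thus of type (B) with $k=0$, and we may take
$$w_1(x_1)=2\sqrt{x_1-y}\;f(x_1,0).$$

Now run (1) on $w_1$. When $(x_1-y)/y$ is small, $\lambda_2$ and $\lambda_3$ are both close, in ratio, to $-3/(2(x_1-y))$. When it is large, both are close to $(\nu+1/2)/x_1$. These two ranges are of type (A). Between them $\ln w_1$ has bounded oscillation, so boundedly many intervals of type (B) complete the sampler.

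In this example the integral of $w_1$ can also be evaluated asymptotically. With $B$ the beta function,
$$P(Y>y)\sim\frac{\nu^{\nu/2+1}}{\pi}\,B\!\left(\tfrac32,\nu+\tfrac12\right)y^{-\nu-1/2}.$$
The extra factor $y^{-1/2}$ is the angular width of the event. Minimizing the sum of the input hazard functions misses this width, and the recursion accounts for it at the first integration.
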